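# The Local Asymptotic Complexity of Derivative-Free Stochastic Optimization via Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what the absence of derivatives costs on an individual stochastic optimization problem. The dimension $d$ is fixed, the budget $n$ grows, and common random numbers are available. The sample functions have Lipschitz gradients, the objective is strongly convex and $C^2$ near its minimizer, and the gradient noise there has finite nonzero variance.

Let $G$ be the sample gradient at the minimizer, scaled by the inverse square root of the Hessian. With gradients, the optimal error is of order $\mathbb E\|G\|^2/n$. Without them, the relevant quantity is $\Upsilon=\mathbb E\|G\|^2+W^2$, where $W$ is the largest expected inner product of $G$ with a standard Gaussian vector over all couplings. We give one algorithm, told nothing about the noise except a moment bound, whose truncated asymptotic risk is $\mathcal O(\Upsilon/n)$. It only compares differences of function values with thresholds. Among such methods it is locally minimax optimal on every problem above, up to a universal constant. Among methods that read exact values, it is optimal up to $\mathcal O(\log 2d)$ for additive linear noise with a small Gaussian component.

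## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^d}F(x)=\mathbb E_{\zeta\sim P}[f(x,\zeta)],\tag{1.1}$$

where only values of $f$ can be observed and a sample $\zeta$ can be evaluated at several points. Bollapragada, Karamanli and Wild [4] compare five gradient estimators for (1.1) within an adaptive sampling framework. For strongly convex $F$, their best bound is of order $d\epsilon^{-1}\log(1/\epsilon)$ evaluations.

Worst-case bounds leave open the questions behind such a comparison. On a given problem, which gradient estimator is best? How many function values replace one gradient? Can a method find that estimator by itself?

When gradients are available, the cost of a given problem is known. Let $x^*$ be the minimizer, let $H=\nabla^2F(x^*)$, and let $\rho^*$ be the law of

$$G=H^{-1/2}\nabla f(x^*,\zeta).$$

The optimal asymptotic error after $n$ sample gradients is $\mathbb E\|G\|^2/(2n)$ [10, 16]. We prove a derivative-free counterpart. For a law $\rho$ on $\mathbb R^d$ with finite second moment, define

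$$V(\rho)=\mathbb E_{g\sim\rho}\|g\|^2,\qquad W(\rho)=\max\mathbb E[g^TZ],\qquad \Upsilon(\rho)=V(\rho)+W(\rho)^2,\tag{1.2}$$

where the maximum is over all couplings of $g\sim\rho$ with $Z\sim\mathcal N(0,I)$. We omit the argument when $\rho=\rho^*$. In the sense made precise below, one sample gradient is worth about $1+W^2/V$ comparisons of function values. This number lies between $1$ and $d+1$, and it is not determined by the Hessian and the noise covariance.

The two sides of optimal transport duality give the two sides of the result. An optimal potential for $W$ defines the gradient estimator, and an optimal coupling defines the hard perturbations of the problem.

### 1.1 Literature Review

**Gradient estimation.** The standard estimators are compared in [3, 4]. Duchi et al. [9] show that two-point methods lose a factor $d$ on worst-case convex problems. The closest instance-wise work is by Chen et al. [7], who find the asymptotic covariance of averaged Kiefer–Wolfowitz methods and study the choice of directions. These estimators are linear in the function differences. Remark 2 shows that linearity can cost a factor of order $d/\log d$.

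Compressed sensing gives nonlinear estimators for gradients assumed to be nearly sparse in a known basis [6, 17, 22]. Other bounds exploit the Hessian spectrum [23, 25]. To our knowledge, none of this work characterizes the cost for an arbitrary noise law, or attains it without knowing the structure of the noise.

**Adaptive sampling.** The norm test [5] and its derivative-free versions [4] choose the number of samples. We use a test of similar form to choose the number of directions separately for each sample.

**Tools.** The functional $W$ is studied in the theory of Gaussian processes. Liu [12] characterizes it by a rate-distortion integral, and [26] compares it with integrated mean-square error. Lemma 3.1 below is a dyadic, penalized form of identities of Pathak and Zhivotovskiy [14, Theorem 2.2] and Zadik [24].

We also borrow the alternation of measurement and denoising [8], the treatment of quantized Gaussian measurements as noisy linear ones [15], randomized debiasing [13, 19], and Le Cam's one-step correction [20]. The lower bound adapts the van Trees method [11] and the information bounds of [1, 2].

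### 1.2 Contributions

1. For every law $\rho$ with $0<V(\rho)<\infty$, we construct an unbiased gradient estimator from threshold tests. Its product of cost and second moment is $\mathcal O(\Upsilon(\rho))$. Every unbiased estimator based on yes/no questions has product at least $\Upsilon(\rho)/3$ (Theorem 3.7).
2. Under Assumptions 1–3, Algorithm 1 learns this estimator and has truncated asymptotic risk $\mathcal O(\Upsilon/n)$ (Theorem 3.6). It is given neither $H$ nor any structure of $\rho^*$.
3. Under the same assumptions, we prove a matching local minimax lower bound for all comparison-based methods. For exact function values it holds up to $\mathcal O(\log 2d)$, provided the noise is additive and linear with a small Gaussian component (Theorem 3.8).

### 1.3 Notation

The norm $\|\cdot\|$ is Euclidean, $Z$ and $Z'$ are standard Gaussian vectors, and $C$ denotes universal constants. Logarithms are natural. For convex $\psi$, the conjugate is $\psi^*$, and $\operatorname{prox}_{\sigma\psi}(y)$ minimizes $\sigma\psi(v)+\frac12\|v-y\|^2$ over $v$. We write $\mathcal D$ for the quadratic Wasserstein distance and $I(\cdot\,;\cdot)$ for mutual information.

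### 1.4 Organization of the Paper

Section 2 gives the assumptions and the algorithm. Section 3 gives the upper and lower bounds, Section 4 contains examples, and Section 5 discusses limitations. Longer proofs are in Appendix A.

## 2 Algorithmic Framework

**Assumption 1.** Samples are i.i.d. and may be revisited. Every $f(\cdot,\zeta)$ has an $L$-Lipschitz gradient, and $f(x_0,\zeta)$ is integrable at the starting point $x_0$.

**Assumption 2.** The function $F$ is strongly convex with modulus larger than $\mu>0$, and is twice continuously differentiable near $x^*$.

**Assumption 3.** We have $\mathbb E\|\nabla f(x_0,\zeta)\|^2<M^2$ and $V>0$.

A *comparison* reports whether $f(x',\zeta)-f(x,\zeta)\ge t$. The method chooses $x$, $x'$, $t$, and which old or new sample to use. A comparison takes at most two evaluations, so our upper bound also holds when evaluations are counted.

A method could have $x^*$ built in. As usual [10, 20], we exclude this by testing it on nearby problems. Fix $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$, and let $\mathcal Q_n$ be the set of laws $Q$ with $|dQ/dP-1|\le\delta_n$. Write $F_Q=\mathbb E_Qf(\cdot,\zeta)$ and let $x_Q$ be its minimizer. For a method with at most $n$ queries and output $\hat x$, the *truncated local risk* is

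$$R_n(\tau)=\sup_{Q\in\mathcal Q_n}\mathbb E_Q\min\big\{n\,(F_Q(\hat x)-F_Q(x_Q)),\ \tau\big\}.$$

The map $\nabla F_Q-\nabla F$ is $\delta_nL$-Lipschitz and is $\mathcal O(\delta_n)$ at $x^*$. Hence, for large $n$, each $F_Q$ is $\mu$-strongly convex and $\mathbb E_Q\|\nabla f(x_0,\zeta)\|^2\le M^2$. Moreover $x_Q\to x^*$, and

$$\nabla F_Q(x)-\nabla F_Q(y)=H(x-y)+o(\|x-y\|),\tag{2.1}$$

$$F_Q(x)-F_Q(x_Q)=\big(\tfrac12+o(1)\big)\|H^{1/2}(x-x_Q)\|^2,\tag{2.2}$$

uniformly in $Q\in\mathcal Q_n$, as $n\to\infty$ and $x,y\to x^*$.

### 2.1 Gradient Estimation Methods

We first describe the estimators for an unknown vector $g$, accessed by *threshold tests* of the form "$u^Tg\ge t$?".

Given a direction $u$, a reference vector $v$ and a grid size $\eta>0$, a *rounded measurement* is

$$q=\big\lfloor u^T(g-v)/\eta+U\big\rfloor,$$

where $U$ is a fresh uniform variable on $[0,1)$. Given $u$ and $v$,

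$$\mathbb E[\eta q]=u^T(g-v),\qquad|\eta q-u^T(g-v)|<\eta,\qquad\operatorname{Var}q\le\tfrac14.\tag{2.3}$$

Searching outward from zero finds $q$ in at most $|q|+2$ tests. Taking $v=0$, measuring all coordinates and multiplying by $\eta$ gives the *rounded gradient*. It is unbiased, lies within $\sqrt d\,\eta$ of $g$, and costs at most $\sqrt d\|g\|/\eta+3d$ tests.

The main estimator uses a routine $\mathrm{Sense}(v,\sigma)$, defined in Section 2.2, whose output is approximately $g+\sigma Z$. Fix a finite convex function $\psi$ and a number $\lambda>0$. Set $v_{-1}=0$, $\sigma_j=2^{-j}\lambda$, and

$$v_j=\operatorname{prox}_{\sigma_j\psi}\big(\mathrm{Sense}(v_{j-1},\sigma_j)\big),\qquad j\ge0.$$

Draw an independent $J\ge1$ with $\mathbb P(J=j)=2^{-j}$. Compute only $v_0,\dots,v_J$, and return

$$\hat g=v_0+2^J(v_J-v_{J-1}).\tag{2.4}$$

We choose $\psi$ by Kantorovich duality [21, Theorems 1.3 and 2.9]. If $V(\rho)<\infty$, the maximum in (1.2) is attained, and some closed proper convex function $\psi_0$ satisfies

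$$\mathbb E_{g\sim\rho}\psi_0(g)+\mathbb E\psi_0^*(Z)=W(\rho).\tag{2.5}$$

For $V(\rho)>0$, the *transport estimator for $\rho$* is (2.4) with

$$\lambda=\sqrt{\Upsilon(\rho)},\qquad\psi(g)=\min_{g'}\Big\{\psi_0(g')+\frac d{2\lambda}\|g-g'\|^2\Big\}.\tag{2.6}$$

**Remark 1.** If $\rho$ is the empirical law of $g_1,\dots,g_m$, one may take $\psi_0^*(z)=\max_i(g_i^Tz-a_i)$. Here $a\in\mathbb R^m$ minimizes the convex function $m^{-1}\sum_ia_i+\mathbb E\max_i(g_i^TZ-a_i)$.

### 2.2 Adaptive Sampling

The routine $\mathrm{Sense}(v,\sigma)$ runs in stages $N=2,4,8,\dots$. Stage $N$ draws fresh directions $u_1,\dots,u_N\sim\mathcal N(0,I)$. It takes rounded measurements $q=(q_1,\dots,q_N)$ with reference $v$ and grid size $\eta=\sigma\sqrt N/2$.

**Test 1 (Directional Norm Test).** Accept the stage if $\|q\|^2\le4N$.

At the first accepted stage, the routine draws a fresh $Z'$ and returns

$$y=v+\frac\eta N\sum_{i=1}^Nq_iu_i+\sigma'Z',\qquad\sigma'=\Big(\sigma^2-\frac{\eta^2\|q\|^2}{N^2}\Big)^{1/2}.$$

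Test 1 ensures that $\sigma'$ is real. An accepted stage has $\sum_i(|q_i|+2)\le4N$. A stage that is unfinished after $4N$ threshold tests is therefore rejected at once.

### 2.3 The Complete Algorithm

**Algorithm 1.** *Input:* $x_0,\mu,L,M$ and the budget $n$.

1. **Localize.** From $x_0$, take $\lfloor n/(32d)\rfloor$ projected stochastic gradient steps on the ball $\|x-x_0\|\le M/\mu$. Step $k$ has step size $1/(\mu k)$ and uses the rounded gradient of a new sample, with grid size $M_1=M(1+L/\mu)$. Let $\bar x$ be the last iterate.
2. **Learn.** Put $h=n^{-1/4}$. For each of $\lceil\sqrt n\rceil$ new samples, compute rounded gradients $\tilde g_i(\cdot)$ of grid size $h$ at $\bar x$ and at every $\bar x+he_j$.
   - Form the matrix whose column $j$ is the average of $(\tilde g_i(\bar x+he_j)-\tilde g_i(\bar x))/h$.
   - Let $\hat H$ be its Frobenius projection onto the symmetric matrices with spectrum in $[\mu,L]$, and put $A=\hat H^{-1/2}$.
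   - Let $\hat\rho$ be the empirical law of the vectors $A\tilde g_i(\bar x)$.
3. **Estimate.** Let $C_0$ be the universal constant of Lemma 3.4. For $t=1,2,\dots$, while $k_t=\lfloor n2^{-t-3}/C_0\rfloor\ge1$, make the following attempt. Apply the transport estimator for $\hat\rho$ to $g=A\nabla f(\bar x,\zeta)$ for each of $k_t$ new samples, and abandon the attempt if it needs more than $n2^{-t-1}$ tests. At the first completed attempt, stop and let $g_S$ be the average of its estimates.
4. **Return** $\hat x=\bar x-Ag_S$.

Return $x_0$ instead if Step 1 or Step 2 needs more than $n/4$ tests, if $V(\hat\rho)=0$, or if no attempt is completed. At most $n$ tests are made in all cases.

Every test concerns a directional derivative $w^T\nabla f(x,\zeta)$; in Step 3, $w=Au$. The algorithm replaces this derivative by

$$\frac{f(x+\nu w,\zeta)-f(x,\zeta)}\nu,\qquad\nu=\frac\eta{L\|w\|^2n^2},$$

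so each test is one comparison. The error is at most $\eta/(2n^2)$. Because $U$ is uniform, this changes a given rounded measurement with probability at most $1/(2n^2)$. The run therefore coincides with the run on exact directional derivatives, except with probability $1/(2n)$. This changes $R_n(\tau)$ by at most $\tau/(2n)$, and we analyze the exact run from now on.

## 3 Theoretical Results

We use two standard facts. First, gluing couplings and applying Cauchy–Schwarz gives

$$|W(\rho)-W(\rho')|\le\sqrt d\,\mathcal D(\rho,\rho'),\tag{3.1}$$

so $\Upsilon$ is continuous for $\mathcal D$. Second, suppose a random vector $s$ satisfies $\mathbb E_Pe^{v^Ts}\le e^{\|v\|^2/2}$ for all $v$. The Donsker–Varadhan inequality gives $v^T\mathbb E_{P'}s\le\mathrm{KL}(P'\|P)+\|v\|^2/2$. Optimizing over $v$ yields

$$\|\mathbb E_{P'}s\|^2\le2\,\mathrm{KL}(P'\|P).\tag{3.2}$$

### 3.1 Convergence Analysis

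Put $\Gamma(g)=\psi(g)+\mathbb E\psi^*(Z)$, and assume that it is finite. This quantity controls the denoising error at all levels together.

**Lemma 3.1.** For every $g$,

$$\sum_{j\ge0}2^j\,\mathbb E\|\operatorname{prox}_{\sigma_j\psi}(g+\sigma_jZ)-g\|^2\le4\lambda\Gamma(g).$$

*Proof.* Fix $z$ and define

$$\Phi(\sigma)=\max_v\Big\{z^T(v-g)-\psi(v)+\psi(g)-\frac{\|v-g\|^2}{2\sigma}\Big\}.$$

The maximizer is $v_\sigma=\operatorname{prox}_{\sigma\psi}(g+\sigma z)$, and $0\le\Phi(\sigma)\le\psi^*(z)+\psi(g)-z^Tg$. Using $v_\sigma$ as a candidate at level $2\sigma$ gives

$$\Phi(2\sigma)-\Phi(\sigma)\ge\frac{\|v_\sigma-g\|^2}{4\sigma}.$$

Sum over $\sigma=\sigma_j$ and take the expectation over $z=Z$. ∎

**Lemma 3.2.** For fixed $g,v,\sigma$, the output of $\mathrm{Sense}(v,\sigma)$ can be written as $g+\sigma Z+\Delta$, where $Z$ is standard Gaussian and $\mathbb E\|\Delta\|^2\le C\sigma^2$. The expected number of tests is at most $C(1+\|g-v\|^2/\sigma^2)$.

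*Proof.* See Appendix A.1. ∎

**Lemma 3.3.** For every fixed $g$, the estimator (2.4) and its number of tests $\mathcal T$ satisfy

$$\mathbb E\hat g=g,\qquad\mathbb E\|\hat g-g\|^2\le C\big(\lambda^2+\lambda\Gamma(g)\big),\qquad\mathbb E\mathcal T\le C\Big(1+\frac{\Gamma(g)}\lambda+\frac{\|g\|^2}{\lambda^2}\Big).$$

*Proof.* Generate all the $v_j$ independently of $J$, and put $a_j=\mathbb E\|v_j-g\|^2$. Proximal maps are nonexpansive, so Lemma 3.2 gives

$$a_j\le2\,\mathbb E\|\operatorname{prox}_{\sigma_j\psi}(g+\sigma_jZ)-g\|^2+C\sigma_j^2.$$

By Lemma 3.1, $\Omega:=\sum_{j\ge0}2^ja_j\le C(\lambda^2+\lambda\Gamma(g))$. Therefore

$$\mathbb E\|\hat g-g\|^2\le2a_0+4\sum_{j\ge1}2^j(a_j+a_{j-1})\le12\,\Omega.$$

In particular $\hat g$ is integrable, and its mean telescopes to $\lim_j\mathbb Ev_j=g$.

Level $0$ costs at most $C(1+\|g\|^2/\lambda^2)$ on average. Level $j\ge1$ is run with probability $2^{1-j}$, and then costs at most $C(1+4^ja_{j-1}/\lambda^2)$ on average. These levels contribute at most $C(2+4\Omega/\lambda^2)$ in total. ∎

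The next lemma shows that an estimator built for one law also works for nearby laws. This allows it to be learned from data.

**Lemma 3.4.** There is a universal constant $C_0$ with the following property. Suppose $0<V(\rho)<\infty$ and $d\,\mathcal D(\rho,\rho')^2\le\Upsilon(\rho)$. Then the transport estimator for $\rho$, applied to $g\sim\rho'$, satisfies

$$\mathbb E\mathcal T\le C_0,\qquad\mathbb E\|\hat g\|^2\le C_0\Upsilon(\rho).$$

*Proof.* By (2.6), $\psi^*(z)=\psi_0^*(z)+\lambda\|z\|^2/(2d)$. Couple $g\sim\rho'$ optimally with $g'\sim\rho$, and use $g'$ as a candidate in (2.6). With (2.5), this gives

$$\mathbb E\Gamma(g)\le W(\rho)+\frac\lambda2+\frac{d\,\mathcal D(\rho,\rho')^2}{2\lambda}\le2\lambda.$$

Also $\mathbb E\|g\|^2\le2V(\rho)+2\mathcal D(\rho,\rho')^2\le4\lambda^2$. Now average Lemma 3.3 over $g$. ∎

**Lemma 3.5.** Suppose Assumptions 1–3 hold. Run Steps 1 and 2 without their limits, under any sequence $Q=Q_n\in\mathcal Q_n$. Let $\bar\rho$ be the conditional law of $A\nabla f(\bar x,\zeta)$ for a new sample $\zeta\sim Q$. Then both limits are respected with probability tending to one, and $\bar x-x_Q=\mathcal O_P(n^{-1/2})$. Moreover, in probability,

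$$\hat H\to H,\qquad\mathcal D(\hat\rho,\rho^*)\to0,\qquad\mathcal D(\bar\rho,\rho^*)\to0.$$

*Proof.* See Appendix A.2. ∎

**Theorem 3.6 (Adaptive upper bound).** There is a universal constant $C_1$ such that, on every problem satisfying Assumptions 1–3, Algorithm 1 satisfies

$$\limsup_{n\to\infty}R_n(\tau)\le C_1\Upsilon\qquad\text{for every }\tau>0.$$

*Proof.* It suffices to treat an arbitrary sequence $Q=Q_n\in\mathcal Q_n$. Let $E_n$ be the event that Steps 1 and 2 finish, $V(\hat\rho)>0$, and

$$d\,\mathcal D(\hat\rho,\bar\rho)^2\le\Upsilon(\hat\rho)\le2\Upsilon.$$

Since $V>0$, Lemma 3.5 and (3.1) give $\mathbb P(E_n)\to1$.

Condition on an outcome of these steps in $E_n$, and put $\bar g=A\nabla F_Q(\bar x)$. The attempts in Step 3 are independent. By Lemma 3.4 and Markov's inequality, each is abandoned with probability at most $1/4$. The number of permitted attempts tends to infinity, so one is completed with probability tending to one.

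If attempt $t$ were run without its limit, its average would have mean $\bar g$ and variance at most $2C_0\Upsilon/k_t$. The attempt is reached with probability at most $4^{1-t}$, and $k_t\ge n2^{-t-4}/C_0$. Hence

$$\mathbb E\big[\|g_S-\bar g\|^2;\ \text{some attempt is completed}\big]\le\sum_t4^{1-t}\frac{2C_0\Upsilon}{k_t}\le\frac{128\,C_0^2\Upsilon}n.\tag{3.3}$$

Now remove the conditioning and write

$$\hat x-x_Q=\big(\bar x-x_Q-\hat H^{-1}\nabla F_Q(\bar x)\big)-A(g_S-\bar g).$$

The first term is $o_P(n^{-1/2})$ by (2.1) and Lemma 3.5. The second is $\mathcal O_P(n^{-1/2})$ by (3.3). Since $H^{1/2}A\to I$ in probability, (2.2) gives

$$n\,(F_Q(\hat x)-F_Q(x_Q))=\tfrac n2\|g_S-\bar g\|^2+o_P(1).$$

After truncation at $\tau$, the $o_P(1)$ term and the events of vanishing probability contribute $o(1)$. The claim follows with $C_1=64C_0^2$. ∎

### 3.2 Complexity Analysis

We first identify the best unbiased estimator. This result is not asymptotic.

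**Theorem 3.7 (Estimator complexity).** Let $g\sim\rho$ with $0<V(\rho)<\infty$. Consider randomized estimators that ask $\mathcal T\ge1$ adaptive yes/no questions about $g$ and satisfy $\mathbb E[\hat g\mid g]=g$. Then

$$\tfrac13\Upsilon(\rho)\ \le\ \inf\ \mathbb E[\mathcal T]\,\mathbb E\|\hat g\|^2\ \le\ C_0^2\,\Upsilon(\rho).$$

*Proof.* The upper bound is Lemma 3.4 with $\rho'=\rho$.

For the lower bound, assume the product is finite. Take an optimal coupling $(g,Z)$, independent of the estimator's randomness. Let $Y$ consist of that randomness and the answers. For fixed randomness the answer strings form a prefix code, so $I(Z;Y)\le\mathbb E\mathcal T\log2$. By unbiasedness and (3.2),

$$W(\rho)^2=\big(\mathbb E[\hat g^T\mathbb E[Z\mid Y]]\big)^2\le2I(Z;Y)\,\mathbb E\|\hat g\|^2.$$

Also $V(\rho)\le\mathbb E\|\hat g\|^2$. Add these bounds and use $1+2\log2<3$. ∎

**Remark 2.** As $\nu\to0$, each estimator in [4] has the form $\hat g=Xg$. Here $X$ is independent of $g$, $\mathbb EX=I$, and the rank of $X$ is at most the number $N$ of directions. With $\Sigma=\mathbb E[gg^T]$, every estimator of this form satisfies

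$$(\operatorname{tr}\Sigma^{1/2})^2=\big(\mathbb E\operatorname{tr}(X\Sigma^{1/2})\big)^2\le\big(\mathbb E[\sqrt N\|X\Sigma^{1/2}\|_F]\big)^2\le\mathbb E[N]\,\mathbb E\|\hat g\|^2.$$

This holds for any distribution of directions. Section 4 gives a law for which the left side is $d$, while $\Upsilon=\mathcal O(\log2d)$.

We now allow arbitrary optimization methods, which need not estimate gradients at all. A *$B$-bit query* selects one sample and returns any chosen measurable function of it with values in $\{0,1\}^B$. This covers comparisons ($B=1$) and function values reported in $B$ bits.

**Theorem 3.8 (Local lower bound).** Suppose Assumptions 1–3 hold. Consider any sequence of randomized adaptive methods with at most $n$ queries. They may know $f$ and $P$, but not $Q$.

(a) If the queries are $B$-bit queries, then

$$\lim_{\tau\to\infty}\liminf_{n\to\infty}R_n(\tau)\ge\frac18\Big(V+\frac{W^2}B\Big).$$

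(b) Suppose $f(x,\zeta)=F(x)+x^TH^{1/2}G$, where $\zeta=(G_0,Z')$ and $G=G_0+(\sqrt V/d)Z'$. Here $G_0$ is any centered square-integrable vector independent of $Z'$. If the queries return exact function values, then

$$\lim_{\tau\to\infty}\liminf_{n\to\infty}R_n(\tau)\ge\frac{\Upsilon}{14+8\log(1+2d^2)}.$$

*Proof.* See Appendix A.3. ∎

Theorems 3.6 and 3.8(a) place the asymptotic local minimax risk for comparisons between $\Upsilon/8$ and $C_1\Upsilon$, on every problem satisfying Assumptions 1–3.

**Remark 3.** Fix $p\in(0,1)$. By Theorem 3.6 and Markov's inequality, for all small enough $\epsilon$, a budget of $\lceil2C_1\Upsilon/(p\epsilon)\rceil$ gives $F(\hat x)-F(x^*)\le\epsilon$ with probability at least $1-p$. If $\beta_2$ bounds the gradient variance at $x^*$, as in [4], then $\Upsilon\le(d+1)\beta_2/\mu$. For fixed $p$, the corresponding bound in [4] has order $dL\beta_2\mu^{-2}\epsilon^{-1}\log(1/\epsilon)$, although that bound is not asymptotic.

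**Remark 4.** In (b), the Gaussian component carries only a fraction $1/d$ of the variance. Some restriction is needed for exact values. If additive linear noise takes finitely many known values, then one exact evaluation at a generic point reveals the whole sample gradient.

## 4 Examples

Table 4.1 bounds the price $W^2/V$ for several kinds of noise. Algorithm 1 obtains each bound, up to a constant, without being told which one applies.

**Table 4.1.** Upper bounds on $W^2/V$.

| Law of $G$ | Bound |
|---|---|
| Covariance $\Sigma$ | $(\operatorname{tr}\Sigma^{1/2})^2/\operatorname{tr}\Sigma$, attained by Gaussian laws |
| Supported on $m$ subspaces of dimension $k$ | $2k+4\log m$ |
| Discrete with entropy $\mathcal H$ | $2\mathcal H$ |
| Nonzero with probability $p$ | $(1+\sqrt{pd})^2$ |

The rows are verified as follows.

1. Apply Cauchy–Schwarz to each coordinate in an eigenbasis of $\Sigma$. The coupling $G=\Sigma^{1/2}Z$ gives equality.
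2. If $\Pi_j$ are the projections onto the subspaces, then $W^2\le V\,\mathbb E\max_j\|\Pi_jZ\|^2$. Apply Jensen's inequality with $\mathbb Ee^{\|\Pi_jZ\|^2/4}=2^{k/2}$.
3. By (3.2), $W^2\le V\,\mathbb E\|\mathbb E[Z\mid G]\|^2\le2V\,I(Z;G)\le2V\mathcal H$.
4. Use $G^TZ\le\sqrt d\|G\|+\|G\|(\|Z\|-\sqrt d)_+$, together with $\mathbb E\|G\|\le\sqrt{pV}$ and $\mathbb E(\|Z\|-\sqrt d)_+^2\le\operatorname{Var}\|Z\|\le1$.

The hypothesis of the second row is preserved by invertible linear maps. Sample gradients at $x^*$ that are $k$-sparse in an unknown basis therefore have price $\mathcal O(k\log(ed/k))$, whatever the Hessian.

Finally, take $f(x,\zeta)=\frac12\|x\|^2+G^Tx$. If $G\sim\mathcal N(0,I/d)$, then $\Upsilon=1+d$. If $G$ is uniform on the signed vectors of an orthonormal basis, then $\Upsilon\le1+2\log(2d)$. These two problems have the same objective and the same noise covariance. By Remark 2, linear estimators pay at least $d$ on both.

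## 5 Final Remarks

Under Assumptions 1–3, one transport functional of the gradient noise gives the local asymptotic cost of optimization by comparisons, up to a universal constant. One algorithm attains this cost without knowing the noise law.

Theorem 3.6 does not say how large $n$ must be. Its proof uses Wasserstein convergence of an empirical law, which can require a number of samples exponential in $d$. We count queries and not arithmetic, we have not optimized constants, and we report no experiments. For exact values, we leave open both the logarithmic gap and a lower bound for general nonlinear noise.

## A Supplementary Proofs

### A.1 Proof of Lemma 3.2

Write $g-v=rb$ with $r\ge0$ and $\|b\|=1$. Decompose each direction as $u_i=t_ib+u_i^\perp$. The measurements depend only on the variables $(t_i,U_i)$, which are independent of the $u_i^\perp$.

**Cost.** If $\eta\ge r$, then (2.3) gives $\mathbb Eq_i^2\le5/4$. Such a stage is rejected with probability at most $5/16$. The first such stage has size $N_*\le2+8r^2/\sigma^2$. The expected number of tests is therefore at most

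$$4N_*\Big(1+\sum_{k\ge0}(5/8)^k\Big)\le16N_*.$$

**Decomposition.** Condition on the $(t_i,U_i)$ of all stages. This fixes the accepted stage and its vector $q$. By the choice of $\sigma'$, the component of $y-g$ orthogonal to $b$ has law $\mathcal N(0,\sigma^2(I-bb^T))$. Call it $\sigma Z^\perp$. It is independent of $b^TZ'$, so $Z=Z^\perp+(b^TZ')b$ is standard Gaussian.

For each stage put $D_N=\eta\,q^Tt/N-r$, and let $D$ be its value at the accepted stage. Then $y=g+\sigma Z+\Delta$, where

$$\Delta=\big(D+(\sigma'-\sigma)b^TZ'\big)b,\qquad\mathbb E\|\Delta\|^2\le\mathbb ED^2+\sigma^2.$$

It remains to bound $\mathbb ED^2$.

**Stages with $r\le9\eta$.** By (2.3), $\eta q_it_i$ has mean $r$ and variance at most $2r^2+\eta^2/4$. Hence $\mathbb ED_N^2\le41\sigma^2$. The variable $D_N$ is independent of the event that stage $N$ is reached. At most seven stages have $r/9\le\eta<r$, and on average at most $16/11$ stages with $\eta\ge r$ are reached. These stages contribute at most $9\cdot41\,\sigma^2$.

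**Stages with $r>9\eta$.** By (2.3), acceptance implies

$$r\|t\|\le\eta(\|q\|+\sqrt N)\le3\eta\sqrt N.$$

It follows that $|D_N|\le r+6\eta^2/r\le2r$ and $\|t\|^2\le\chi N$, where $\chi=9\eta^2/r^2<1/9$. The Chernoff bound for a chi-square variable gives

$$\mathbb P(\|t\|^2\le\chi N)\le(e\chi)^{N/2}\le e\chi\,3^{1-N/2}.$$

Stage $N$ thus contributes at most $4r^2e\chi\,3^{1-N/2}=9e\sigma^2N3^{1-N/2}$. The sum over $N$ is at most $C\sigma^2$. ∎

### A.2 Proof of Lemma 3.5

**Step 1.** The ball contains $x_Q$, because $\mu\|x_0-x_Q\|\le\|\nabla F_Q(x_0)\|\le M$. On the ball,

$$\|\nabla f(x,\zeta)\|\le\|\nabla f(x_0,\zeta)\|+LM/\mu,$$

and the right side has second moment at most $M_1^2$. The costs of the steps are therefore bounded by i.i.d. variables with mean at most $4d$ and variance at most $d$. By Chebyshev's inequality, their sum exceeds $n/4$ with probability $\mathcal O(1/n)$.

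We use the following result [18, Lemma 1]. For a $\mu$-strongly convex objective, projected stochastic gradient descent with step sizes $1/(\mu k)$ and unbiased gradients of second moment at most $M_2^2$ has mean squared distance at most $4M_2^2/(\mu^2k)$ from the minimizer at iterate $k$. Here $M_2^2=(1+d/4)M_1^2$ is admissible. Hence $\bar x-x_Q=\mathcal O_P(n^{-1/2})$, and $\bar x\to x^*$ in probability.

**The Hessian.** Step 2 has expected cost $\mathcal O(\sqrt n/h)=o(n)$, so it respects its limit with probability tending to one. Given $\bar x$, the vectors averaged in column $j$ are i.i.d. and have norm at most $L+2\sqrt d$. Their mean is

$$\big(\nabla F_Q(\bar x+he_j)-\nabla F_Q(\bar x)\big)/h,$$

which tends to $He_j$ in probability by (2.1). The projection is nonexpansive and fixes $H$. Thus $\hat H\to H$ and $A\to H^{-1/2}$ in probability.

**The laws.** Couple each sample $\zeta_i\sim Q$ of Step 2 maximally with $\zeta_i'\sim P$, independently over $i$. Since $|Q-P|\le\delta_nP$,

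$$\mathbb E\|\nabla f(x^*,\zeta_i)-\nabla f(x^*,\zeta_i')\|^2\le2\delta_n\,\mathbb E_P\|\nabla f(x^*,\zeta)\|^2.$$

Also $\|\tilde g_i(\bar x)-\nabla f(x^*,\zeta_i)\|\le\sqrt d\,h+L\|\bar x-x^*\|$. Together with $A\to H^{-1/2}$, these bounds show that the average over $i$ of

$$\|A\tilde g_i(\bar x)-H^{-1/2}\nabla f(x^*,\zeta_i')\|^2$$

tends to zero in probability.

The vectors $H^{-1/2}\nabla f(x^*,\zeta_i')$ are i.i.d. with law $\rho^*$. Their empirical law converges weakly and in second moment, and hence in $\mathcal D$ [21, Theorem 7.12]. This proves the claim for $\hat\rho$. The same coupling for one new sample proves it for $\bar\rho$. ∎

### A.3 Proof of Theorem 3.8

Label the samples in order of first use, so that only $\zeta_1,\dots,\zeta_n$ are queried. Let $Y$ consist of the method's internal randomness and all the answers.

**Reduction to estimation.** Let $s(\zeta)\in\mathbb R^d$ be bounded with $\mathbb E_Ps=0$. In case (b), we require $s$ to depend only on $G_0$, except in the paragraph on the term $V$. Put

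$$dQ_\theta=(1+\theta^Ts)\,dP,\qquad\Lambda=\mathbb E_P[Gs^T].$$

Fix $K>0$ and put $a=K/\sqrt n$. Draw $\theta$ from the density $p(\theta)=\prod_ja^{-1}\cos^2(\pi\theta_j/2a)$ on $[-a,a]^d$. For large $n$, all these laws $Q_\theta$ lie in $\mathcal Q_n$.

We have $\nabla F_{Q_\theta}(x^*)=H^{1/2}\Lambda\theta$. Strong convexity and (2.1) give, uniformly in $\theta$,

$$H^{1/2}(x^*-x_{Q_\theta})=\Lambda\theta+o(n^{-1/2}).$$

Let $T$ be the projection of $H^{1/2}(x^*-\hat x)$ onto the convex set $\Lambda[-a,a]^d$. If the optimality gap is below $\tau/n$, then $\hat x-x_{Q_\theta}=\mathcal O(n^{-1/2})$. In that case (2.2) shows that $n$ times the gap is at least $\frac n2\|T-\Lambda\theta\|^2-o(1)$. In all cases, $\frac n2\|T-\Lambda\theta\|^2\le2dK^2\|\Lambda\|^2$. For $\tau\ge2dK^2\|\Lambda\|^2$ we therefore have

$$R_n(\tau)\ge\tfrac n2\,\mathbb E\|T-\Lambda\theta\|^2-o(1).\tag{A.1}$$

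**The van Trees step.** Put $s_\theta=s/(1+\theta^Ts)$. The joint density $p(\theta)\prod_i(1+\theta^Ts(\zeta_i))$ has score

$$S=\nabla\log p(\theta)+\sum_is_\theta(\zeta_i).$$

Integration by parts in $\theta$ gives $\mathbb E[(T-\Lambda\theta)^TS]=\operatorname{tr}\Lambda$. Since $T$ is a function of $Y$,

$$(\operatorname{tr}\Lambda)^2\le\mathbb E\|T-\Lambda\theta\|^2\ \mathbb E\|\mathbb E[S\mid\theta,Y]\|^2.\tag{A.2}$$

We also have $\mathbb E\|\nabla\log p\|^2=nd\pi^2/K^2$ and $\mathbb E[s_\theta(\zeta_i)\mid\theta]=0$. Write $R_\infty$ for the double limit in the theorem.

**The term $V$.** Take $s$ to be $G\mathbf 1_{\|G\|\le\ell}$ minus its mean. Then $\operatorname{tr}\Lambda=V_\ell:=\mathbb E[\|G\|^2\mathbf 1_{\|G\|\le\ell}]$ and $\mathbb E_P\|s\|^2\le V_\ell$. The last factor in (A.2) is at most

$$\mathbb E\|S\|^2\le n\big(d\pi^2/K^2+V_\ell+o(1)\big).$$

Combine this with (A.1), and then let $K\to\infty$ and $\ell\to\infty$. This gives $R_\infty\ge V/2$ in both cases.

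**The term $W^2$.** In case (a), put $\xi_i=\zeta_i$ and $G_0=G$. In case (b), let $\xi_i$ be the component $G_0$ of sample $i$. Let $W_0$ be the value of $W$ for the law of $G_0$.

Couple $G_0$ optimally with $Z$. Let $Z_\ell$ be $Z$ with each coordinate clipped to $[-\ell,\ell]$, and take

$$s=\mathbb E[Z_\ell\mid G_0].$$

This vector is bounded and centered, and $\operatorname{tr}\Lambda=\mathbb E[G_0^TZ_\ell]\to W_0$ as $\ell\to\infty$. The coordinates of $Z_\ell$ are independent and symmetric, and clipping reduces their absolute values. With Jensen's inequality, this gives $\mathbb E_Pe^{v^Ts}\le e^{\|v\|^2/2}$.

We verify two properties below:

- (i) The $\xi_i$ are conditionally independent given $(\theta,Y)$.
- (ii) $I(\xi_1,\dots,\xi_n;Y\mid\theta)\le n\iota$, where $\iota=B\log2$ in case (a), and $\iota=\frac12(1+\log(1+2d^2))$ in case (b).

Put $m_i=\mathbb E[s_\theta(\zeta_i)\mid\theta,Y]$. By (i), for $i\ne j$,

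$$\mathbb E[m_i^Tm_j\mid\theta]=\mathbb E[s_\theta(\zeta_i)^Ts_\theta(\zeta_j)\mid\theta]=0.$$

The last factor in (A.2) therefore equals $nd\pi^2/K^2+\sum_i\mathbb E\|m_i\|^2$.

Apply (3.2) to the conditional law of $\xi_i$ given $(\theta,Y)$. Since $\|s_\theta-s\|=\mathcal O(n^{-1/2})$ and $\mathrm{KL}(Q_\theta\|P)=\mathcal O(1/n)$ uniformly,

$$\mathbb E\|m_i\|^2\le2\,\mathbb E\|\mathbb E[s(\zeta_i)\mid\theta,Y]\|^2+\mathcal O(1/n)\le4I(\xi_i;Y\mid\theta)+\mathcal O(1/n).$$

The $\xi_i$ are independent given $\theta$, so (ii) gives $\sum_i\mathbb E\|m_i\|^2\le4n\iota+\mathcal O(1)$. Combining (A.1) and (A.2), and then letting $K\to\infty$ and $\ell\to\infty$, yields

$$R_\infty\ge\frac{W_0^2}{8\iota}.$$

In case (a), it follows that $V+W^2/B\le(2+8\log2)R_\infty\le8R_\infty$. In case (b), (3.1) gives $W\le W_0+\sqrt V$. Hence $\Upsilon\le3V+2W_0^2\le(6+16\iota)R_\infty$. These are the stated bounds.

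**Properties (i) and (ii) in case (a).** Fix the internal randomness. Each query concerns one sample, so the set of sample tuples producing a given answer string is a product set. This proves (i). There are at most $2^{nB}$ answer strings, which proves (ii).

**Properties (i) and (ii) in case (b).** An evaluation on sample $i$ is equivalent to a linear measurement of $d\xi_i/\sqrt V+Z_i'$. Apply Gram–Schmidt to the successive measurement vectors for each sample, and discard measurements already determined by the past.

Each remaining query $t$ uses a sample $i_t$ and a unit vector $w_t$ orthogonal to the earlier vectors for that sample. Given the past and all the $\xi_i$, its answer has law $\mathcal N(c_t,1)$, where

$$c_t=d\,w_t^T\xi_{i_t}/\sqrt V.$$

For a fixed transcript, the likelihood is thus a product of factors that each involve one $\xi_i$. This proves (i).

By Bessel's inequality, for large $n$,

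$$\mathbb E\sum_tc_t^2\le\frac{d^2}V\sum_{i=1}^n\mathbb E\|\xi_i\|^2\le2nd^2.$$

Mutual information is at most the expected divergence from any fixed reference law for the transcript. Take the reference in which each remaining answer has law $\mathcal N(0,1+2d^2)$. The chain rule gives

$$I(\xi_1,\dots,\xi_n;Y\mid\theta)\le\frac12\,\mathbb E\sum_t\Big(\log(1+2d^2)+\frac{c_t^2}{1+2d^2}\Big)\le n\iota.$$

This proves (ii) and completes the proof. ∎
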